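\documentclass[journal]{IEE​Etran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Scaled-Gradient Algorithms for Sparse Signal Recovery from Arbitrary Independent Symmetric Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for efficient sparse recovery usually restrict the magnitudes of the entries of the measurement matrix. We show that gradient scaling can remove this restriction. Our algorithm weights each summand of the gradient, keeps the largest components, and updates the corresponding coordinates by bisection. If the entries are independent, symmetric and unimodal, each with its own unknown law, it recovers all $k$-sparse signals in $\mathbb{R}^n$ in polynomial time from $O(k^{3/2}\log^2 n)$ measurements. No moments are required; half of each column need only be nonzero. This covers Gaussian matrices with arbitrary positive variances, for which hard thresholding and basis pursuit can need $\Omega(n/k)$ measurements. Without unimodality, $O(k^2\log^2 n)$ measurements suffice. The exponent $3/2$ is optimal among methods that select columns by individual scores, and a low-degree lower bound indicates that no efficient method has an exponent below $5/4$.
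\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, gradient scaling, inhomogeneous random matrices, lower bounds, sparse signal recovery.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing seeks a $k$-sparse vector $x\in\mathbb{R}^n$ from measurements $y=Ax+\eta$, where $A\in\mathbb{R}^{m\times n}$ and $m\le n$. Many algorithms use the error metric $f(x)=\frac12\|y-Ax\|_2^2$ and the iteration
\begin{equation}\label{iter}
x^{(p+1)}=\mathcal{H}_k\bigl(x^{(p)}-D\nabla f(x^{(p)})\bigr),
\end{equation}
possibly followed by a least-squares (pursuit) step. Here $\mathcal{H}_k$ keeps the $k$ entries of largest modulus. A scalar $D$ gives iterative hard thresholding (IHT) \cite{iht} and hard thresholding pursuit (HTP) \cite{htp}.

Partial gradient methods \cite{partial} and the scaled-gradient methods SGHT and SGHTP of Meng and Zhao \cite{mz} choose a diagonal $D$ that favors the largest gradient components, since these are expected to identify the support. The analysis in \cite{mz} assumes the restricted isometry property, and its condition is weakest when the scaling is switched off. It therefore does not show what scaling can gain. We ask how little must be assumed about $A$ for the largest components of a suitably scaled gradient to be reliable. It turns out that random signs are enough.

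Existing results control the magnitudes of the entries as well as their signs. For identically distributed rows, Lecu\'e and Mendelson \cite{lm} showed that basis pursuit succeeds with $m\asymp k\log(en/k)$ under a small-ball condition and about $\log n$ moments. With fewer moments it can fail, even after column normalization \cite{colnorm}. Truncation and robust gradient estimation need fewer moments \cite{wei,llc,right}, but again treat identically distributed rows. The universality laws of \cite{ot} allow the entries to have different laws, with equal variances and bounded higher moments. Algorithms are also known that reweight rows \cite{semi} or columns \cite{latent}, or exploit a designed variance profile \cite{djm}.

None of these results covers independent Gaussian entries with arbitrary positive variances. Such a matrix determines every $k$-sparse vector once $m\ge2k$, yet we know of no earlier polynomial-time guarantee with $m$ polynomial in $k$ and $\log n$. The difficulty is that the right weight for a row depends on the unknown support.

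This paper makes three contributions.
i) We introduce an entrywise-scaled gradient and an algorithm based on it.
ii) We prove uniform recovery from $O(k^{3/2}\log^2n)$ measurements for independent symmetric unimodal entries, and from $O(k^2\log^2n)$ measurements for independent symmetric entries (Theorem~\ref{main}).
iii) We prove that the exponent $3/2$ is optimal in a class of methods containing the usual greedy and thresholding algorithms (Theorem~\ref{colwise}), and we give a low-degree lower bound with exponent $5/4$ (Theorem~\ref{lowdeg}).

\section{Algorithms}
We write $a_j$ for the columns of $A$, $a_{ij}$ for its entries, and $r=y-Ax$ for a residual, so that $-\nabla_jf=\sum_ia_{ij}r_i$. The letters $c,C$ denote positive absolute constants, and
\[
s:=21k,\qquad \Gamma:=s\log n .
\]

\subsection{Search direction}
Call a nonnegative diagonal $D$ \emph{order-preserving} if $|\nabla_jf|>|\nabla_lf|$ implies $D_{jj}\ge D_{ll}$. IHT, HTP, SGHT and SGHTP use such scalings for all parameter values. The spiky columns of \cite{lm} defeat all of them.

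\begin{proposition}\label{spike}
If $n>2km$, there is a matrix with independent centered Gaussian entries of positive variances such that, with probability $0.99$, the following holds for $y=Ae_1$. Basis pursuit does not return $e_1$. Iteration \eqref{iter} started at zero, with any order-preserving scalings and with or without pursuit, has $x_1^{(p)}=0$ for all $p$.
\end{proposition}

\begin{proof}
Assign to each row $i$ its own $2k$ columns other than the first, and give them variance $K$ in row $i$. All other entries have variance $1$; let $t$ be their largest modulus. For large $K$, all the special entries exceed $2mt$ in modulus with probability $0.99$. If $r\ne0$ and $|r_i|=\|r\|_\infty$, every column assigned to $i$ then satisfies $|a_j^\top r|>mt|r_i|\ge|a_1^\top r|$. At least $k$ of them lie outside the current support, so index $1$ never enters. Moreover, no $r$ satisfies $a_1^\top r=1\ge\|A^\top r\|_\infty$, which is necessary for $e_1$ to solve basis pursuit.
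\end{proof}

We therefore scale the summands $a_{ij}r_i$ separately. For $\tau>0$ and $u\in(0,\infty]$, let
\[
\psi(a,z,u)=\sgn(az)\min\Bigl\{1,\frac{|z|}{\tau}\Bigr\}\Bigl(1-\frac{|z|}{u|a|}\Bigr)_+,
\]
with $\psi(0,z,u)=0$. The last factor attenuates a row whose residual is too large to be explained by a coefficient of size $u$. The function $\psi$ is $1/\tau$-Lipschitz in $z$. Define
\[
\begin{aligned}
g_j(r,u)&=\textstyle\sum_i\psi(a_{ij},r_i,u),\\
v_j(r,u)&=\Gamma+\textstyle\sum_i|\psi(a_{ij},r_i,u)| .
\end{aligned}
\]
Given a finite set $\mathcal U$ of scales, let $\hat g_j(r)$ be a value of largest modulus among $g_j(r,u)/\sqrt{v_j(r,u)}$, $u\in\mathcal U$. The search direction is
\begin{equation}\label{dir}
d(r)=\mathcal H_s(\hat g(r)).
\end{equation}
Thus $\hat g=(Z\circ A)^\top r$ for a nonnegative matrix $Z$, where $\circ$ is the entrywise product. Diagonal scaling is the case in which all rows of $Z$ are equal. The ratios $r_i/a_{ij}$ were used earlier to decode i.i.d.\ stable measurements \cite{lizhang}.

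\subsection{The ESGB algorithms}
The direction \eqref{dir} gives mostly correct signs but no step lengths. We obtain these from probabilistic bisection \cite{horstein}, which we analyze by the weighted majority argument \cite{wm}. Each coordinate carries a positive weight function $\omega_j$ on a grid. A \emph{median} of $\omega_j$ is a grid point with at most half of the total weight strictly on either side.

Algorithm~\ref{alg} states the resulting method, entrywise-scaled gradient bisection (ESGB). The variant $b=1$ is for symmetric unimodal entries, and $b=0$ is for general symmetric entries. The stopping level is $\Xi:=C_0\Gamma\log n$, with $C_0$ from Lemma~\ref{conc}.

\begin{algorithm}[t]
\caption{ESGB}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $y$, $k$, $R>0$, $\varepsilon>0$, $b\in\{0,1\}$
\State $\tau=\varepsilon/\sqrt k$, \ $\Delta=\varepsilon/(k\max_j\|a_j\|_1)$
\State $\mathcal G=\Delta\mathbb Z\cap[-R,R]$, \ $\Theta=n|\mathcal G|$, \ $\mathcal U=\{\infty\}$
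\State If $b=1$, add to $\mathcal U$ the powers of $2$ in $[\Delta,384\sqrt sR]$
\State For all $j$: $\omega_j(0)=1$, and $\omega_j=\Theta^{-2}$ on $\mathcal G\setminus\{0\}$
\For{$p=0,1,\ldots$}
\State $x_j^{(p)}=$ a median of $\omega_j$, for all $j$
\State $d=d(y-Ax^{(p)})$
\State \textbf{if} $\|d\|_2^2<10\,\Xi$ \textbf{then return} $\hat x=x^{(p)}$
\For{$j\in\supp(d)$}
\State $\lambda_j=d_j^2/\|d\|_\infty^2$
\State Multiply $\omega_j(\xi)$ by $1+\lambda_j$ if $(\xi-x_j^{(p)})d_j>0$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The grid is never enumerated. After $p$ iterations each $\omega_j$ is constant on at most $p+3$ intervals, so a median or an update costs $O(p+1)$ operations.

\section{Theoretical Analysis}
We begin with one definition and three classical facts.

\begin{definition}
A random variable is \emph{symmetric unimodal} if its law is a mixture of an atom at $0$ and an even density that is nonincreasing on $(0,\infty)$. For a matrix $A$, let $\mu(A)$ be the largest $\mu$ such that every column has at least $m/2$ entries of modulus at least $\mu$.
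\end{definition}

Centered Gaussian, uniform, Laplace, Student and symmetric stable laws of any scale are symmetric unimodal.

\begin{lemma}\label{known}
Let $U,U_1,U_2,\ldots$ be independent and uniform on $[-1,1]$.
\begin{enumerate}[i)]
\item \cite{unimodal} A symmetric unimodal variable is distributed as $MU$, with $M\ge0$ independent of $U$. Sums of independent symmetric unimodal variables are symmetric unimodal.
\item \cite{ball} If $\sum_j\pi_j^2=1$, the density of $\sum_j\pi_jU_j$ is at most $1/\sqrt2$.
\item \cite{mat} Any $K$ linear forms on $\mathbb R^l$ take at most $(2K+1)^l$ sign patterns in $\{-,0,+\}^K$.
\end{enumerate}
\end{lemma}

By i) when $b=1$, and by symmetry when $b=0$, we may write $a_{ij}=M_{ij}U_{ij}$ and condition on the $M_{ij}\ge0$. The $U_{ij}$ are independent and uniform on $[-1,1]$ if $b=1$, and on $\{-1,1\}$ if $b=0$. In this section $M$ is fixed and $\sqrt s\,\Gamma\le m\le n$. For a deterministic vector $h$ and scales $u_j$, put
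\[
\bar g_j=\E\,g_j(Ah,u_j),\qquad \bar v_j=\E\,v_j(Ah,u_j).
\]

\subsection{Properties of the search direction}
The first lemma bounds the total deviation of any $s$ scores, uniformly over sparse errors.

\begin{lemma}\label{conc}
There is an absolute constant $C_0$ such that the following holds with probability at least $1-n^{-k}$. For all $\tau>0$, all $s$-sparse $h$, all index sets $F$ with $|F|\le s$, all $u_j\in(0,\infty]$, and all $r$ with $\|r-Ah\|_1\le2\sqrt k\,\tau$,
\[
\sum_{j\in F}\frac{(g_j(r,u_j)-\bar g_j)^2}{v_j(r,u_j)}\le C_0\Gamma\log n=\Xi,
\]
and $v_j(r,u_j)\le C_0\bar v_j$ for $j\in F$.
\end{lemma}

\begin{proof}
We first treat sharp cutoffs. For parameters $(h,F,u,t)$ with $t\ge0$, and for $j\in F$, let
\[
\chi_{ij}=\sgn\bigl(a_{ij}(Ah)_i\bigr)\,\mathbf 1\{t<|(Ah)_i|\le u_j|a_{ij}|\}.
\]
Put $T_j=\sum_i\chi_{ij}$ and $N_j=\sum_i|\chi_{ij}|$, with means $\bar T_j$ and $\bar N_j$. Let $\mathcal V$ be the set of numbers $l/(l'+\Gamma)$ with integers $|l|\le2m$ and $0\le l'\le2m$. For $\lambda\in\mathcal V^F$, put $X_i=\sum_j\lambda_j\chi_{ij}$. In Steps 1 and 2, an infinite $u_j$ can be replaced by a large finite one without changing the arrays $\chi$.

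\emph{Step 1: sums of squares.} Condition on all $|a_{ij}|$, so that the signs of the nonzero entries are independent and uniform. The set $\{j:\chi_{ij}\ne0\}$ is empty or is one of at most $s$ nonempty sets $J=\{j\in F:u_j|a_{ij}|\ge z\}$, $z>0$. Let
\[
Q_i=\max_J\frac{(\sum_{j\in J}\lambda_j\sgn a_{ij})^2}{\sum_{j\in J}\lambda_j^2},
\]
where $0/0$ and an empty maximum are $0$. The $Q_i$ do not depend on $h$ or $t$. They depend on $u$ only through the signs of the at most $ms^2$ linear forms $u_j|a_{ij}|-u_l|a_{il}|$. By Lemma~\ref{known}~iii), there are at most $e^{C\Gamma}$ choices of $F$, $\lambda$ and these signs.

For each choice the $Q_i$ are independent. A normalized Rademacher sum $Y$ satisfies $\E e^{Y^2/4}\le\sqrt2$, so $\E e^{Q_i/4}\le2s$ and
\[
\E\exp\bigl[(Q_i/4-\log(2sm))_+\bigr]\le1+1/m .
\]
Markov's inequality and a union bound give $\sum_i(Q_i-4\log(2sm))_+\le C\Gamma$ for all choices, except with probability $e^{-\Gamma}$. Since $X_i^2\le Q_i\sum_j\lambda_j^2|\chi_{ij}|$ and $|\chi_{ij}|\le1$, it follows that
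\begin{equation}\label{squares}
\textstyle\sum_iX_i^2\le C\sum_j\lambda_j^2(N_j\log n+\Gamma)
\end{equation}
for all parameters and all $\lambda\in\mathcal V^F$.

\emph{Step 2: two samples.} Following \cite{vc}, let $A'$ be an independent copy of $A$, and mark its quantities by primes. Condition on the $m$ unordered pairs formed by the $i$th rows of $A$ and $A'$. Each pair is then split by an independent fair coin.

Given $F$ and $\supp(h)$, the values of $\chi$ on these $2m$ rows are determined by the signs of the forms $(Ah)_i$, $(Ah)_i\pm t$ and $(Ah)_i\pm u_j|a_{ij}|$, and of their primed versions. These forms are linear in at most $2s+1$ variables. Hence there are at most $e^{C\Gamma}$ arrays, and as many $\lambda$. By Hoeffding's inequality and a union bound, except with probability $e^{-\Gamma}$, all parameters and all $\lambda$ satisfy
\begin{align}
(N_j-N_j')^2&\le C\Gamma(N_j+N_j'),\label{counts}\\
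\textstyle\bigl(\sum_i(X_i-X_i')\bigr)^2&\le C\Gamma\textstyle\sum_i(X_i^2+X_i'^2).\label{swap}
\end{align}
Let $\mathcal E$ be the event that \eqref{counts} and \eqref{swap} hold and that \eqref{squares} holds for both matrices. Then $\PP(\mathcal E^c)\le3e^{-\Gamma}$. On $\mathcal E$, choose $\lambda_j=(T_j-T_j')/(N_j+N_j'+\Gamma)\in\mathcal V$. The sum
\[
Y:=\sum_i(X_i-X_i')=\sum_{j\in F}\frac{(T_j-T_j')^2}{N_j+N_j'+\Gamma}
\]
satisfies $Y^2\le CY\Gamma\log n$, so $Y\le C\Gamma\log n$.

\emph{Step 3: one sample.} With probability at least $1-6e^{-\Gamma}\ge1-n^{-k}$, the matrix $A$ satisfies $\PP(\mathcal E^c\mid A)<1/2$. Fix such an $A$ and any parameters. Both $T_j'$ and $N_j'$ have variance at most $\bar N_j$. Thus, with probability at least $1/2$,
\[
\sum_{j\in F}\frac{(T_j'-\bar T_j)^2+(N_j'-\bar N_j)^2}{\bar N_j+\Gamma}\le4s\le4\Gamma .
\]
Some $A'$ satisfies this inequality together with $\mathcal E$. By this inequality and \eqref{counts}, the numbers $\bar N_j+\Gamma$, $N_j'+\Gamma$ and $N_j+\Gamma$ agree up to absolute factors. Combining this with the bound on $Y$ gives
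\begin{equation}\label{sharp}
\sum_{j\in F}\frac{(T_j-\bar T_j)^2}{N_j+\Gamma}\le C\Gamma\log n,\quad N_j\le C(\bar N_j+\Gamma).
\end{equation}

\emph{Step 4: smoothing and noise.} Replace $(t,u)$ by $(z_1\tau,z_2u)$ and average over $(z_1,z_2)\in(0,1)^2$. The averages of $T_j$ and $N_j+\Gamma$ are $g_j(Ah,u_j)$ and $v_j(Ah,u_j)$. The map $(g,v)\mapsto g^2/v$ is convex, so \eqref{sharp} proves the lemma for $r=Ah$. Passing to a general $r$ changes each $g_j$ and $v_j$ by at most $2\sqrt k\le\sqrt\Gamma/2$. As $v_j\ge\Gamma$, this affects only the constant.
\end{proof}

The second lemma shows that the mean scores have the right signs at every scale and are large at some scale.

\begin{lemma}\label{mean}
Let $h$ be $s$-sparse and $\sigma_i^2=\sum_jM_{ij}^2h_j^2$. If $b=0$, let all $u_j=\infty$.
\begin{enumerate}[i)]
\item We have $h_j\bar g_j\ge0$, and $\bar g_j=0$ if $h_j=0$.
\item Suppose that $I=\{i:\sigma_i\ge8\sqrt s\,\tau\}$ has at least $m/3$ elements. Then
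\[
\textstyle\sum_{j\in\supp(h)}\bar g_j^2/\bar v_j\ge c\,m/s^{1-b/2},
\]
where, if $b=1$, the $u_j$ are suitable powers of $2$ in $[\,|h_j|,192\sqrt s\,|h_j|\,]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi_{ij}=\psi(a_{ij},(Ah)_i,u_j)$.

i) If $h_j=0$, then $\E\psi_{ij}=0$ by the symmetry of $a_{ij}$. Otherwise, condition on $|a_{ij}|$, and put $a=|a_{ij}h_j|$, $W=\sum_{l\ne j}a_{il}h_l$ and $\Psi(z)=\psi(|a_{ij}|,z,u_j)$. Since $\Psi$ is odd and $W$ is symmetric, the conditional mean of $\sgn(h_j)\psi_{ij}$ is $\E\Psi(a+W)$.

If $b=0$, then $\Psi$ is nondecreasing, and this mean is at least $\E\Psi(W)=0$. If $b=1$, either $W=0$ and the mean is $\Psi(a)\ge0$, or $W$ has an even density $\phi$ that is nonincreasing on $(0,\infty)$. In the latter case
\begin{equation}\label{fold}
\E\Psi(a+W)=\int_0^\infty\Psi(z)[\phi(z-a)-\phi(z+a)]\,dz,
\end{equation}
and both factors of the integrand are nonnegative. This proves i), and also that $|\bar g_j|=\sum_i|\E\psi_{ij}|$.

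ii) All sums over $j$ now run over $\supp(h)$. Let $b=0$ and $i\in I$, and put $t=\max_jM_{ij}|h_j|\ge8\tau$. Then
\[
t\sum_j|\E\psi_{ij}|\ge\sum_jM_{ij}h_j\E\psi_{ij}\ge\E|(Ah)_i|-\tau\ge\tfrac78t .
\]
Hence $\sum_j|\bar g_j|\ge m/4$, while $\sum_j\bar v_j\le2sm$. The Cauchy--Schwarz inequality gives the claim.

Let $b=1$. Rows with $\sigma_i=0$ contribute nothing. For the others put $\pi_{ij}=M_{ij}|h_j|/\sigma_i$, so that $\sum_j\pi_{ij}^2=1$. For $\nu=0,1,\ldots$, let $E_\nu$ be the set of pairs $(i,j)$ with
\[
i\in I,\quad \pi_{ij}\ge1/(2\sqrt s),\quad 2^{-\nu-1}<\pi_{ij}\le2^{-\nu}.
\]
We have $\sum_\nu4^{-\nu}|E_\nu|\ge\frac34|I|\ge m/4$ and $\sum_\nu2^{-\nu/2}<7/2$. So some $\nu$ satisfies $|E_\nu|\ge2^{3\nu/2}m/14$, and necessarily $2^\nu\le2\sqrt s$. Put $\theta=48\cdot2^\nu$, and let $u_j$ be the power of $2$ in $[\theta|h_j|,2\theta|h_j|)$.

Fix $(i,j)\in E_\nu$. With probability $1/2$ we have $a\ge\pi_{ij}\sigma_i/2\ge2\tau$, and then $\Psi\ge1/2$ on $[a/2,\theta a/2]$. If $W=0$, the conditional mean is at least $1/2$. Otherwise \eqref{fold} gives
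\[
2\E\Psi(a+W)\ge\PP(-\tfrac a2<W<\tfrac{3a}2)-\PP(|W-\tfrac{\theta a}2|<a).
\]
The function $z\mapsto\PP(|W|\le z)$ is concave, and Chebyshev's inequality makes it at least $2/3$ at $z=\sigma_i$. The first probability is therefore at least $a/(3\sigma_i)\ge\pi_{ij}/6$. The interval $[0,\theta a/2+a]$ has probability at most $1/2$ and $\phi$ is nonincreasing on it, so the second probability is at most $2/\theta\le\pi_{ij}/12$. Thus $|\E\psi_{ij}|\ge\pi_{ij}/48$, and
\[
\textstyle\sum_j|\bar g_j|\ge2^{-\nu}|E_\nu|/96\ge c\,2^{\nu/2}m .
\]
For every pair $(i,j)$, Lemma~\ref{known}~ii) gives
\[
\E|\psi_{ij}|\le\PP(|(Ah)_i|\le2\theta\pi_{ij}\sigma_i)\le3\theta\pi_{ij}.
\]
Since $\sum_j\pi_{ij}\le\sqrt s$, we obtain
\[
\textstyle\sum_j\bar v_j\le s\Gamma+3\theta m\sqrt s\le C2^\nu m\sqrt s .
\]
The Cauchy--Schwarz inequality again gives the claim.
\end{proof}

\subsection{Recovery guarantees for ESGB}
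Let $x_S$ be a best $k$-term approximation of $x$. As in \cite{mz}, we absorb the tail into the noise and write $y=Ax_S+\eta'$.

\begin{theorem}\label{main}
Let $A$ have independent symmetric entries with arbitrary laws, and let $2\le m\le n$. Assume one of the following:
\begin{enumerate}[i)]
\item the entries are unimodal, $b=1$, and $m\ge Ck^{3/2}\log^2n$;
\item $b=0$ and $m\ge Ck^2\log^2n$.
\end{enumerate}
With probability at least $1-n^{-k}$, if $\mu(A)>0$, the following holds simultaneously for all $x,\eta',R,\varepsilon$ with $\|x_S\|_\infty\le R$ and $\|\eta'\|_1\le\varepsilon$. ESGB stops after at most $20k\log\Theta$ updating iterations, all its iterates are $20k$-sparse, and
\begin{equation}\label{error}
\|\hat x-x_S\|_2\le75\,\varepsilon/\mu(A).
\end{equation}
If moreover $\eta'=0$ and the right side of \eqref{error} is smaller than every nonzero $|(x_S)_j|$, one pursuit step on $\supp(\hat x)$ returns $x_S$ exactly.
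\end{theorem}

The constant $C$ does not depend on the laws. The total cost is $O(kmn\log^2\Theta)$ arithmetic operations, where
\[
\Theta\le n\bigl(1+2kR\max\nolimits_j\|a_j\|_1/\varepsilon\bigr).
\]
Thus the dynamic ranges of $A$ and $x$ enter the cost only logarithmically, and do not affect the number of measurements.

\begin{proof}
Work on the event of Lemma~\ref{conc}. Round $x_S$ toward zero to a vector $x^\circ\in\mathcal G^n$. By the choice of $\Delta$,
\[
\|y-Ax^\circ\|_1\le2\varepsilon=2\sqrt k\,\tau,\quad \|x^\circ-x_S\|_2\le\varepsilon/\mu(A).
\]
Lemma~\ref{conc} therefore applies to $h=x^\circ-x^{(p)}$ and $r=y-Ax^{(p)}$ whenever $x^{(p)}$ is $20k$-sparse.

\emph{Progress.} Suppose that $x^{(p)}$ is $20k$-sparse and the algorithm does not stop. Let $F=\{j\in\supp(d):d_jh_j\le0\}$, and let $u_j$ be the scales that define $\hat g_j$. By Lemma~\ref{mean}~i), $|g_j|\le|g_j-\bar g_j|$ on $F$. Hence $\|d_F\|_2^2\le\Xi\le\|d\|_2^2/10$, that is,
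\[
\textstyle\sum_{j\in F}\lambda_j\le\frac1{10}\sum_j\lambda_j .
\]
Consider the potential
\[
V=\sum_j\log\frac{\sum_\xi\omega_j(\xi)}{\omega_j(x_j^\circ)}\ge0 .
\]
Initially $V\le2k\log\Theta+1/\Theta\le2.4k\log\Theta$. Because $x_j^{(p)}$ is a median, the update increases the logarithm of the $j$th numerator by at most $\lambda_j/2$. For $j\in\supp(d)\setminus F$, it increases the logarithm of the denominator by $\log(1+\lambda_j)\ge\lambda_j\log2$. So $V$ decreases by at least
\[
\textstyle(0.9\log2-0.5)\sum_j\lambda_j\ge0.12\sum_j\lambda_j .
\]

\emph{Sparsity and termination.} We have $x^{(0)}=0$. Suppose that all iterates so far are $20k$-sparse, and let $\Lambda_j$ be the sum of the $\lambda_j$ over their updates. Then $\sum_j\Lambda_j\le20k\log\Theta$. The weight of $\omega_j$ outside zero is at most $e^{\Lambda_j}/\Theta$, whereas $\omega_j(0)\ge1$. A nonzero median thus requires $\Lambda_j\ge\log\Theta$, so the next iterate is also $20k$-sparse. Each update adds at least $1$ to $\sum_j\Lambda_j$, which bounds the number of iterations.

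\emph{Accuracy.} Write $\mu=\mu(A)$. Let $h$ be $s$-sparse with $\|h\|_2\ge16\sqrt s\,\tau/\mu$, and let $\|r-Ah\|_1\le2\sqrt k\,\tau$. The $m$ numbers $\sum_jh_j^2\mathbf 1\{|a_{ij}|\ge\mu\}/\|h\|_2^2$ lie in $[0,1]$ and have average at least $1/2$. So at least $m/3$ of them are at least $1/4$. Since $M_{ij}\ge|a_{ij}|$, the corresponding rows have $\sigma_i\ge\mu\|h\|_2/2\ge8\sqrt s\,\tau$. With the scales of Lemma~\ref{mean}~ii), Lemma~\ref{conc} and the triangle inequality give
\begin{equation}\label{large}
\Bigl(\sum_{j\in\supp(h)}\frac{g_j^2}{v_j}\Bigr)^{1/2}\ge\Bigl(\frac{c\,m}{C_0s^{1-b/2}}\Bigr)^{1/2}-\sqrt\Xi\ge\sqrt{10\,\Xi}.
\end{equation}
The last step uses the assumption on $m$.

For $h=x^\circ-\hat x$, the nonzero $|h_j|$ lie in $[\Delta,2R]$, so these scales belong to $\mathcal U$. Inequality \eqref{large} would then contradict the stopping rule. Hence $\|x^\circ-\hat x\|_2<16\sqrt{21}\,\varepsilon/\mu<74\,\varepsilon/\mu$, which proves \eqref{error}.

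\emph{Exactness.} If $Ah=0$ for a nonzero $s$-sparse $h$, then \eqref{large} would hold for $r=0$ and small $\tau$, although all $g_j$ vanish. So any $s$ columns are linearly independent. Under the last hypothesis of the theorem, $\supp(\hat x)$ contains $\supp(x_S)$, and least squares on this set returns $x_S$.
\end{proof}

\section{Lower Bounds}
For i.i.d.\ Gaussian entries, $O(k\log(en/k))$ measurements suffice. We now show that arbitrary variances force a higher power of $k$ for two broad classes of methods. Both proofs use one family of instances. The columns of the signal have most of their large entries in a hidden set of rows, and further signal coordinates erase the information in those rows. The hidden set resembles the planted nonexpanding sets of \cite{abw}.

Let $k\ge8$ and $2k\le m\le n/4$. Put $\kappa=\lfloor k/2\rfloor$, $\beta=\kappa/(2m)$ and $n'=n-m$. Given an integer $w\ge2$ and $\alpha\in[w/\kappa,1/2]$, put
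\[
\rho=\beta\alpha+(1-\beta)w/\kappa\le\alpha,\quad w'=w+\frac{\kappa-w}{m^2}+n^{-24}.
\]
The entries of $A$ are independent standard Gaussians multiplied by the following standard deviations. Column $n'+i$, called a \emph{mask}, has $n^{12}$ in row $i$ and $1/m$ elsewhere. In the first $n'$ columns an entry is either \emph{heavy}, with standard deviation $1$, or has standard deviation $1/m$.

Choose a uniformly random set $S^*$ of $\kappa$ of these $n'$ columns. The others are \emph{decoys}, whose entries are heavy independently with probability $\rho$. Each row is independently \emph{masked} with probability $\beta$.
\begin{itemize}
\item In a masked row, the entries in $S^*$ are heavy independently with probability $\alpha$, and $y_i$ is an independent $\mathcal N(0,w')$ variable.
\item In any other row, $w$ uniformly chosen entries in $S^*$ are heavy, and $y_i$ is $\sum_{j\in S^*}a_{ij}$ plus independent $\mathcal N(0,n^{-24})$ noise.
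\end{itemize}
The small noise is included to obstruct lattice methods \cite{gz}. Given all the heavy positions and masked rows, $y\sim\mathcal N(0,w'I)$.

Let $x_j=1$ on $S^*$, let $x_{n'+i}=(y_i-\sum_{j\in S^*}a_{ij})/a_{i,n'+i}$ for masked $i$, and let $x$ vanish elsewhere. With probability $1-e^{-\kappa/6}-O(1/n)$, at most $\kappa$ rows are masked and all the standard Gaussians involved have modulus in $[n^{-3},n]$. Then $x$ is $k$-sparse, its mask coefficients have modulus at most $n^{-7}$, $\mu(A)\ge n^{-4}$, and $\|y-Ax\|_1\le n^{-5}$. For large $n$, any method with a guarantee like \eqref{error} must therefore identify $S^*$.

We regard the heavy positions as part of each column, which only gives a method more information. Let $\QQ$ be the law under which all $n'$ columns are decoys and $y\sim\mathcal N(0,w'I)$ is independent of $A$. For $T\subseteq S^*$, let $\mathcal L_T$ be the density, with respect to $\QQ$, of the joint law of $y$ and the columns in $T$. Let $J_i\subseteq T$ be the heavy positions in row $i$, and put $c(T)=\sum_i(|J_i|-1)_+$. Write $P(J)$ and $Q(J)$ for the probability of $J_i=J$ in the instance and under $\QQ$.

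\begin{lemma}\label{second}
Let $|T|=\ell\le w/2$, $\ell\rho\le1/2$, $0<z\le1$ and $\zeta=2mw^2/(\kappa^3\alpha)$. Then
\begin{multline*}
\bigl(\E_\QQ[\mathcal L_T^2z^{c(T)}]\bigr)^{1/m}\le\sum_{J\subseteq T}z^{(|J|-1)_+}\frac{P(J)^2}{Q(J)}\\
+2m^{-2}+2[(1+\zeta)^\ell-1].
\end{multline*}
\end{lemma}

\begin{proof}
The rows are independent and identically distributed, so consider one row. Let $P_1(J)\le(w/\kappa)^{|J|}$ be the probability that it is unmasked with heavy set $J$. In that case the $\ell$ Gaussians and $y_i$ are jointly Gaussian, with squared multiple correlation
\[
\varrho_J^2=\bigl(|J|+(\ell-|J|)m^{-2}\bigr)/w'\le1/2 .
\]
Their density $\varphi_J$ with respect to the product of the marginals has mean $1$ and variance $\varrho_J^2/(1-\varrho_J^2)$. This variance is at most $1$, and at most $m^{-2}$ if $J=\emptyset$. The density of the row is $[P(J)+P_1(J)(\varphi_J-1)]/Q(J)$, so its weighted second moment is
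\[
\sum_Jz^{(|J|-1)_+}\frac{P(J)^2+P_1(J)^2\operatorname{Var}\varphi_J}{Q(J)} .
\]
Finally, $Q(J)\ge\rho^{|J|}/2$, and $w^2/(\kappa^2\rho)\le\zeta$ because $\rho\ge\beta\alpha$.
\end{proof}

\subsection{Optimality among columnwise methods}
A \emph{columnwise method} receives $y$ and reads columns one at a time. At each step it chooses any measurable score function on $\mathbb R^m$, depending on $y$ and the columns read so far, and receives an unread column of maximal score. Ties are broken by independent uniform tags attached to the columns. The output is supported on the columns read. There is no limit on computation.

IHT, HTP, orthogonal matching pursuit, CoSaMP, and SGHT and SGHTP with at most $k$ favored components are columnwise, and read $O(k)$ columns per iteration. So is ESGB, which reads $O(k^2\log\Theta)$ columns in all; on the instances above, $\log\Theta=O(\log n)$.

\begin{theorem}\label{colwise}
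Let $8\le k\le n^{1/10}$ and $2k\le m\le\frac1{50}k^{3/2}\sqrt{\log n}$. Take $w=2$ and $\alpha=1/2$. With probability at least $1-n^{-1/8}$, a columnwise method that reads at most $n^{1/4}$ columns reads none in $S^*$. Its error is then at least $\sqrt\kappa$.
\end{theorem}

\begin{proof}
For $T=\{j\}$ we have $P=Q$ and $c(T)=0$. Lemma~\ref{second} gives
\[
\E_\QQ\mathcal L_{\{j\}}^2\le\exp(2/m+32m^2/\kappa^3)\le2n^{1/4}.
\]
Run the method with the columns of $S^*$ deleted. Let $\mathcal R$ be the set of tagged columns that would be read if added alone to this run. It depends only on $y$, the decoys and the masks. If no column of $S^*$ lies in $\mathcal R$, then by induction over the steps the actual run coincides with this one.

A fresh decoy is exchangeable with the $n'-\kappa\ge n/2$ existing decoys, so it lies in $\mathcal R$ with probability at most $2n^{-3/4}$. The decoys and masks are independent of $y$ and the columns of $S^*$. By the Cauchy--Schwarz inequality, a given column of $S^*$ lies in $\mathcal R$ with probability at most $(2n^{1/4}\cdot2n^{-3/4})^{1/2}=2n^{-1/4}$. A union bound gives $2\kappa n^{-1/4}\le n^{-1/8}$.
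\end{proof}

\subsection{A low-degree lower bound}
A method that finds $S^*$ also distinguishes the instance from $\QQ$. Indeed, with high probability $|y_i-\sum_{j\in S^*}a_{ij}|\le n^{-11}$ in at least $m-\kappa$ rows. Under $\QQ$, some set of $\kappa$ columns has this property with probability at most $n^\kappa2^mn^{-11(m-\kappa)}=o(1)$.

Failure of low-degree tests is standard evidence that such a task is computationally hard \cite{kwb}. Following \cite{lcdf}, say that $\Phi$ has \emph{column degree} at most $L$ if it is a sum of functions in $L^2(\QQ)$, each depending on $y$, the masks and at most $L$ other columns. This includes all polynomials of degree $L$ in $(A,y)$.

\begin{theorem}\label{lowdeg}
Fix $0<\delta<1/4$. Let $k\to\infty$, $2k\le m\le k^{5/4-\delta}$ and $n\ge k^{3/\delta}$. Take $L=\lfloor k^{\delta/4}\rfloor$, $w=2L$ and $\alpha=k^{-1/2-\delta}$. There is an event $\mathcal C$ of probability $1-O(1/k)$ such that every $\Phi$ of column degree at most $L$ satisfies
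\[
\bigl|\E[\Phi\mid\mathcal C]-\E_\QQ\Phi\bigr|\le O(1/k)\sqrt{\operatorname{Var}_\QQ\Phi}.
\]
\end{theorem}

\begin{proof}
For large $k$ we have $\kappa\alpha/2\le m\rho\le k^{1/2-\delta}$, and
\begin{equation}\label{sizes}
mL^2\rho\alpha\le k^{-3\delta/2},\qquad mL\zeta=O(k^{-\delta/4}).
\end{equation}
Any $t\ge1$ given entries of $S^*$ in one row are all heavy with probability at most $\rho\alpha^{t-1}$. For $T\subseteq S^*$ with $|T|=\ell\le L$, this gives
\[
\E k^{\delta c(T)}\le\Bigl(1+\sum_{t\ge2}L^t\rho(k^\delta\alpha)^{t-1}\Bigr)^m\le2 .
\]
Let $\mathcal C$ be the event that $c(T)\le2|T|/\delta$ for all such $T$. By Markov's inequality, $\PP(\mathcal C^c)\le\sum_{\ell\ge1}2k^\ell k^{-2\ell}=O(1/k)$.

Apply Lemma~\ref{second} with $z=1/m$. The sets with $|J|\ge2$ contribute at most
\[
\textstyle\sum_{t\ge2}2L^tm^{1-t}\rho^{2-t}\alpha^{2t-2}=O(L^2\alpha^2/m)=O(1/m).
\]
For the other sets we use $P(\{j\})\le\rho$, $Q(\{j\})\ge\rho(1-\ell\rho)$, $Q(\emptyset)\ge1-\ell\rho$ and Bonferroni's inequality for $P(\emptyset)$. They contribute at most
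\[
\frac{(1-\ell\rho+\ell^2\rho\alpha)^2+\ell\rho}{1-\ell\rho}=1+O(L^2\rho\alpha).
\]
By \eqref{sizes}, $\E_\QQ[\mathcal L_T^2m^{-c(T)}]=O(1)$. Given $\mathcal C$ and $S^*\supseteq T$, the density of $y$ and the columns in $T$ is at most $2\mathcal L_T\mathbf 1\{c(T)\le2\ell/\delta\}$. Its $L^2(\QQ)$ norm is therefore $O(m^{\ell/\delta})$.

Let $\Phi=\sum_{|T|\le L}\Phi_T$ be the orthogonal Hoeffding decomposition under $\QQ$ in the first $n'$ columns. Each $\Phi_T$ depends on $y$, the masks and the columns in $T$, and has mean zero in each column of $T$. Conditioning on $\mathcal C$ leaves $S^*$ uniform, the decoys independent, and the law of $y$ and the masks unchanged. Hence $\E[\Phi_\emptyset\mid\mathcal C]=\E_\QQ\Phi$, and $\Phi_T$ has conditional mean zero unless $T\subseteq S^*$. It follows that
\[
|\E[\Phi_T\mid\mathcal C]|\le O(1)\,(\kappa m^{1/\delta}/n')^{|T|}\|\Phi_T\|_{L^2(\QQ)} .
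\]
By the Cauchy--Schwarz inequality, the squared difference of the means is at most
\[
\textstyle O(1)\operatorname{Var}_\QQ\Phi\,\sum_{\ell\ge1}(\kappa^2m^{2/\delta}/n')^\ell .
\]
Since $\kappa^2m^{2/\delta}/n'\le2k^{-1/(2\delta)}\le2k^{-2}$, the proof is complete.
\end{proof}

\section{Summary}
Scaling the summands of the gradient makes its largest components reliable for matrices with independent symmetric entries of arbitrary magnitudes. For unimodal entries, ESGB recovers all $k$-sparse signals in polynomial time from $O(k^{3/2}\log^2n)$ measurements, which is optimal among columnwise methods up to a logarithmic factor. Theorem~\ref{lowdeg} is evidence, not proof, that every polynomial-time method needs $k^{5/4-o(1)}$ measurements. The exact exponent for unrestricted polynomial-time methods remains open, as does the question whether $3/2$ is attainable without unimodality.

\end{document}
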